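# Hierarchical Secure Aggregation of Unpredictable Inputs: A Keyless Threshold and the Optimal Rate Region under Entropic Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA) with cyclic association, each of $K$ users is linked to $B$ of $K$ relays. The server must learn only the input sum, and each relay must learn nothing. Zhang et al. showed that, for $B<K$, this takes a secret key of $1/B$ of the input length per user. We ask whether the randomness of the inputs can replace that key. We assume that each input has min-entropy rate at least $\alpha$ given the others, and that a public random seed is available. We require *entropic security*: no function of the inputs, chosen independently of the seed, becomes easier to guess.

For $\alpha>1/B$ we give a scheme with no keys, no private randomness, optimal communication and exponentially small security error. We then determine the optimal region of communication, individual key and source key rates for every $\alpha\in[0,1]$ and all $2\le B\le K$. The threshold $1/B$ is sharp. Below it, the optimal individual key rate can exceed $1/B-\alpha$, and can alternate between flat and decreasing pieces. Finally, for every $B$-regular association with $2\le B<K$, we find the exact entropy rate at which the key rates vanish under optimal communication. It equals $1/B$ precisely when the association satisfies a Cauchy–Davenport inequality, as the cyclic one does.

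## I. Introduction

### A. Secure Aggregation in Hierarchical Networks

Secure aggregation allows a server to add the inputs of many users without learning anything more about them [2]. In the model of Zhang, Li, Wan, Sun, Ji and Caire [1], the inputs pass through relays, and each user is linked to $B$ cyclically consecutive relays. For $B\le K-1$ and perfect security, the optimal user upload, relay upload, individual key and source key rates are
$$\left(1,\ \tfrac1B,\ \tfrac1B,\ \max\{1,\tfrac KB-1\}\right).\tag{1}$$
The communication rates are those of gradient coding [3], which has no security requirement. The whole cost of security is therefore the keys, which a trusted party must renew for every aggregation.

### B. Can the Inputs Serve as the Keys?

The individual key in (1) is short because a relay sees only a fraction $1/B$ of an input. If $B$ is large, the input may well contain more entropy than the key that protects it. This suggests removing the keys and choosing the gradient code at random, so that every message is a hash of an input.

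For a relay, standard hashing arguments show that this works. The server is the difficulty. It sees $K/B$ input lengths of data, and the hash functions cannot be independent, since their outputs must combine to the exact sum. The sum also uses up entropy, and may determine several inputs completely. Indeed, for some associations the idea fails at every entropy rate below one. We show that the cyclic association has exactly the expansion needed for it to succeed above rate $1/B$.

### C. Summary of Contributions

All results concern entropic security with a public seed and no collusion.

- For cyclic association, we characterize the four-dimensional rate region for all $\alpha$ and $2\le B\le K$ (Theorem 1). The schemes allow correlated inputs. The converse covers nonlinear schemes and uses only independent inputs.
- For $\alpha>1/B$, we give a keyless scheme with an explicit error bound at finite length (Theorem 2).
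- For every regular association with $2\le B<K$, we determine the entropy rate needed for zero key rates at optimal communication (Theorem 3). The cyclic association minimizes it.

### D. Related Work

Later work on HSA treats regular associations with colluding relays and users [4], groupwise keys [5], and dropouts [6]. Egger et al. [7] use locally generated randomness, at a user upload rate of at least $B/(B-1)$. All of these require perfect security and use secret randomness of positive rate. Chou, Kliewer and Yener [8] allow a fixed amount of Shannon leakage in a one-hop network. Their key rate vanishes only when the privacy constraint is vacuous.

Entropic security was introduced for hashing by Canetti, Micciancio and Reingold [9] and for encryption by Russell and Wang [10]. Dodis and Smith [11] related it to indistinguishability. They showed that universal hashing achieves it, and that encryption needs key rate $1-\alpha$. We adapt their arguments in Remark 1 and Lemma 4. Our relay analysis is the leftover hash lemma [12] in Fourier form. Using messages in place of keys also underlies weakly secure network coding [13], where the closest result is Matsumoto and Hayashi's analysis of a random precoder [14]. In these works there is one sender, and nothing is hidden from the decoder. We know of no earlier treatment of entropic security for HSA with multiple association.

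The partition count in Theorem 3 also occurs in secret key agreement [15] and in list decoding. The flag argument of Lemma 3(i) is borrowed from the latter [16].

*Paper Organization.* Sections II–IV give the model, results and examples. Section V gives the schemes and Section VI the converse. Section VII treats general associations.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The subscript $-k$ means all users except $k$. Entropies are in $q$-ary units, and $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$.

## II. Problem Description

Fix a prime power $q$ and integers $2\le B\le K$. User $k$ is linked to a set $\mathcal B_k$ of $B$ relays, and Relay $i$ to a set $\mathcal U_i$ of $B$ users. We call this a *$B$-regular association*. It is *cyclic* if $\mathcal B_k=\{k,\dots,k+B-1\}$ modulo $K$.

User $k$ has an input $W_k\in\mathbb F_q^L$. Put $W=(W_k)_k$ and $S=\sum_kW_k$. There is a source key $Z_\Sigma$ and a finite random *seed* $\Omega$, with $(Z_\Sigma,\Omega)$ independent of $W$. The seed is known to every party, and every map below may depend on it.

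User $k$ holds a key $Z_k$ computed from $Z_\Sigma$. It sends a function $X_{k,i}$ of $(W_k,Z_k)$ to each Relay $i\in\mathcal B_k$. As in [1], any private randomness counts as key. Write $X_k=(X_{k,i})_{i\in\mathcal B_k}$ and $X^i=(X_{k,i})_{k\in\mathcal U_i}$. Relay $i$ sends a function $Y_i$ of $X^i$. The server must recover $S$ from $Y=(Y_i)_i$, without error and for all inputs.

*Security model.* Call $W$ an *$\alpha$-source* if
$$\Pr[W_k=w_k\mid W_{-k}=w_{-k}]\le q^{-\alpha L}\quad\text{for all }k\text{ and all }w\text{ in the support}.$$
A scheme is *$(\alpha,\varepsilon)$-secure* if, for every $\alpha$-source and every one-bit function $G=g(W)$,
$$I(X^i;G\mid\Omega)\le\varepsilon\quad(i\in[K]),\qquad I(Y;G\mid S,\Omega)\le\varepsilon .\tag{2}$$
These are *relay security* and *server security*. The scheme may depend on neither the source nor $g$.

*Performance metrics.* Each user sends at most $L_X$ symbols in total, and each relay at most $L_Y$. The keys $Z_k$ and $Z_\Sigma$ have at most $L_Z$ and $L_{Z_\Sigma}$ symbols. Dividing by $L$ gives the rates $(R_X,R_Y,R_Z,R_{Z_\Sigma})$. The seed is not charged. A tuple belongs to $\mathcal R^*(\alpha)$ if, for every $\eta>0$, some $(\alpha,\eta)$-secure scheme with $L\ge1/\eta$ exceeds each of its rates by at most $\eta$.

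**Remark 1 (What is protected).** Condition (2) protects functions $f(W)$ of any length. Let $(V,D)$ be $(X^i,\Omega)$ or $(Y,(S,\Omega))$. Let $V'$ be a fresh sample from the law of $V$ given $D$. For a uniformly random sign function $h$, we have $\mathbb E_h[h(a)h(b)]=\mathbf 1\{a=b\}$. Apply (2) and Pinsker's inequality to each bit $h(f(W))$, and average over $h$. For every guessing rule $\hat f$, this gives
$$\Pr[\hat f(V,D)=f(W)]\le\Pr[\hat f(V',D)=f(W)]+\sqrt{2\varepsilon\ln q}.$$
So the messages add almost nothing to the best guess from $D$ alone.

This notion is weaker than perfect security. The quantity $I(X^i;W\mid\Omega)$ may be large, $f$ may not depend on the seed, and $\alpha$ must account for the observer's prior knowledge. The perfectly secure schemes of [1] are $(0,0)$-secure.

## III. Main Results

Define
$$\beta=\left(\tfrac1B-\alpha\right)^+,\qquad \gamma_j=\min\left\{\tfrac jB-1,\ j\beta\right\}\quad(B<j\le K).$$

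**Theorem 1.** *Consider cyclic association and $\alpha\in[0,1]$. If $2\le B\le K-1$, then $\mathcal R^*(\alpha)$ is given by*
$$R_X\ge1,\quad R_Y\ge\frac1B,\quad R_Z\ge\max\Big\{\beta,\ \max_{B<j\le K}\frac{\gamma_j}{j-1}\Big\},\quad R_{Z_\Sigma}\ge\max\{B\beta,\gamma_K\}.\tag{3}$$
*If $B=K\ge2$, it is given by*
$$R_X\ge1,\quad R_Y\ge\frac1K+\frac{\beta}{K-1},\quad R_Z\ge\frac{K\beta}{K-1},\quad R_{Z_\Sigma}\ge K\beta.\tag{4}$$

**Theorem 2.** *Consider cyclic association with $2\le B\le K$, $B\mid L$ and $q^{L/B}\ge K$. There is a linear scheme with no keys, $R_X=1$, $R_Y=1/B$ and a public seed of $KL$ symbols. For every $\alpha>1/B$, it is $(\alpha,\varepsilon)$-secure with*
$$\varepsilon=2Kq^{-L/B}+3Kq^{-(\alpha-1/B)L}.$$

For a set $\mathcal A$ of users, let $\Gamma(\mathcal A)=\bigcup_{k\in\mathcal A}\mathcal B_k$. For a partition $\mathcal P$ of the users, let
$$c(\mathcal P)=\sum_{\mathcal A\in\mathcal P}|\Gamma(\mathcal A)|-K=\sum_{i=1}^K\big(\#\{\text{parts meeting }\mathcal U_i\}-1\big).$$

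**Theorem 3.** *For any $B$-regular association with $2\le B\le K-1$, the tuple $(1,1/B,0,0)$ lies in $\mathcal R^*(\alpha)$ if and only if*
$$\alpha\ge\alpha^*:=\max\Big\{1-\frac{c(\mathcal P)}{B|\mathcal P|}\ :\ c(\mathcal P)<B(|\mathcal P|-1)\Big\}.$$
*Moreover $\alpha^*\ge1/B$, with equality if and only if*
$$|\Gamma(\mathcal A)|\ge\min\{K,\ |\mathcal A|+B-1\}\quad\text{for all nonempty }\mathcal A.\tag{5}$$

These results have the following consequences.

1. *A sharp threshold.* Under cyclic association, the key rates can vanish exactly when $\alpha\ge1/B$. Additional communication does not lower this threshold. For fixed $B$ and $\alpha>1/B$, inputs of length $O(\log(K/\varepsilon))$ suffice in Theorem 2.

2. *Key efficiency.* A symbol of input entropy does not always save a symbol of key. For $(K,B)=(4,2)$, the optimal key rates are linear between the following points.

| $\alpha$ | $0$ | $1/6$ | $1/4$ | $5/16$ | $1/3$ | $1/2$ |
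|---|---|---|---|---|---|---|
| $R_Z$ | $1/2$ | $1/3$ | $1/3$ | $1/4$ | $1/4$ | $0$ |
| $R_{Z_\Sigma}$ | $1$ | $1$ | $1$ | $3/4$ | $2/3$ | $0$ |

3. *The role of the association.* With keys, all regular associations permit the same link loads [4]. Without keys they differ, and a disconnected association has $\alpha^*=1$. For prime $K$, every association $\mathcal B_k=k+\mathcal D$ with $|\mathcal D|=B$ satisfies (5), by the Cauchy–Davenport theorem.

4. *The endpoint $\alpha=0$.* Here (3) becomes (1), and (4) becomes the tuple $(1,\frac1{K-1},\frac1{K-1},1)$ achieved in [1]. Our converse for Theorem 1 also holds when $R_Y$ is averaged over relays, as in [1]. It therefore confirms the conjecture made there that $R_Z=1/K$ is unattainable for $B=K$.

## IV. Examples

These examples only motivate the proofs. Both have $K=3$ and $B=2$.

**Example 1 (No keys).** Regard the inputs as vectors in $\mathbb F^2$, where $|\mathbb F|=q^{L/2}$. The seed gives three random vectors $r_1,r_2,r_3$, no two of them parallel. User $k$ writes
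$$W_k=X_{k,k}\,r_k+X_{k,k+1}\,r_{k+1},$$
and each relay adds what it receives. Then $S=\sum_iY_ir_i$.

A relay sees hashes of length $L/2$, which look uniform when $\alpha>1/2$. The server's view is equivalent to $(S,Y_1)$. Given $S$, the inputs retain at least $(3\alpha-1)L$ symbols of entropy. This exceeds the length of $Y_1$ under the same condition $\alpha>1/2$. ◊

**Example 2 (The sum uses up the entropy).** Let $\alpha=1/3$. Against the relays, a key rate of $1/2-1/3=1/6$ suffices. Now let the inputs be uniform on cosets of three subspaces whose direct sum is $\mathbb F_q^L$. Any guess of the cosets, together with $S$, determines all three inputs. The server can test the guess against $Y_1$, unless the keys of the two users of Relay 1 cover its $L/2$ symbols. This suggests $R_Z\ge1/4$, which is the value in (3). ◊

## V. General Scheme

Fix an $\alpha$-source $W$ and a bit $G=g(W)$. For a vector $\phi\in\mathbb F_q^L$ and an $L\times K$ matrix $\Phi=[\phi_1,\dots,\phi_K]$, define
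$$\mu_k(\phi)=\mathbb E\,\big|\mathbb E[\chi(\phi^TW_k)\mid W_{-k},G]\big|^2,\qquad \mu(\Phi)=\mathbb E\,\Big|\mathbb E\Big[\chi\Big(\sum_k\phi_k^TW_k\Big)\Bigm|S,G\Big]\Big|^2 .$$
Put $\tau_j=\min\{j-1,\ j(1-\alpha)\}$.

**Lemma 1.** *(i) $\sum_\phi\mu_k(\phi)\le2q^{(1-\alpha)L}$.*

*(ii) Let $T\subseteq\mathbb F_q^{K-1}\times\{0\}$ be a subspace of dimension $j-1$. The sum of $\mu(\Phi)$ over all $\Phi$ whose rows lie in $T$ is at most $2q^{\tau_jL}$.*

The proof is in Appendix A. We also use a standard estimate. Suppose that $V$ lies in a coset of a subspace $\mathcal C$, and that $D$ determines the coset. Relative entropy is at most $\chi^2$-divergence, so Parseval's identity gives
$$\dim\mathcal C-H(V\mid D)\le\frac1{\ln q}\sum_{\psi}\mathbb E\,\big|\mathbb E[\chi(\psi^TV)\mid D]\big|^2 .\tag{6}$$
Here $\psi$ runs over any representatives of the nonzero classes modulo $\mathcal C^\perp$.

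### A. Message and Key Design

Take matrices $R_i\in\mathbb F_q^{L\times\ell}$, $M\in\mathbb F_q^{L\times m}$ and $H_k\in\mathbb F_q^{m\times n}$, with $\sum_kH_k=0$. Call them *admissible* if

- (a) for each $k$, the matrix $[R_i]_{i\in\mathcal B_k}$ has rank $L$;
- (b) for each $i$, the $Bm$ rows of the matrices $H_k$, $k\in\mathcal U_i$, are independent.

The source key consists of independent uniform vectors $N\in\mathbb F_q^n$ and $N_1,\dots,N_K\in\mathbb F_q^{B\ell-L}$. User $k$ holds $Z_k=(H_kN,N_k)$. It uses $N_k$ to select a uniform solution $X_k$ of
$$\sum_{i\in\mathcal B_k}R_iX_{k,i}=W_k+MH_kN.$$
Relay $i$ sends $Y_i=\sum_{k\in\mathcal U_i}X_{k,i}$. The server computes $\sum_iR_iY_i=S$. Recovery needs only (a).

Let $\mathcal E_{k,i}$ be the set of $\phi\ne0$ with $M^T\phi=0$ and $R_{i'}^T\phi=0$ for all $i'\in\mathcal B_k\setminus\{i\}$. Let $\mathcal E$ be the set of $\Phi\ne0$ with $\phi_K=0$ and
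$$R_i^T(\phi_k-\phi_{k'})=0\quad(i\in[K],\ k,k'\in\mathcal U_i),\qquad\sum_kH_k^TM^T\phi_k=0.\tag{7}$$

**Lemma 2.** *For fixed admissible matrices,*
$$I(X^i;G)\le\frac1{\ln q}\sum_{k\in\mathcal U_i}\sum_{\phi\in\mathcal E_{k,i}}\mu_k(\phi),\qquad I(Y;G\mid S)\le\frac1{\ln q}\sum_{\Phi\in\mathcal E}\mu(\Phi).$$

*Proof.* Consider the average of $\chi(\sum_{i\in\mathcal B_k}\psi_i^TX_{k,i})$ over $N_k$. It vanishes unless there is a $\phi_k$ with $\psi_i=R_i^T\phi_k$ for all $i\in\mathcal B_k$. In that case $\phi_k$ is unique by (a), and the average is $\chi(\phi_k^T(W_k+MH_kN))$.

*Relay.* By (b), the keys of the users in $\mathcal U_i$ are independent and uniform. The messages of the users other than $k$ are functions of $W_{-k}$ and their keys. The chain rule therefore gives
$$I(X^i;G)\le B\ell-H(X^i\mid G)\le\sum_{k\in\mathcal U_i}\big(\ell-H(X_{k,i}\mid W_{-k},G)\big).\tag{8}$$
Apply (6) to each term, so that $\psi_i\ne0$ and $\psi_{i'}=0$ for $i'\ne i$. Averaging over $H_kN$ leaves only the vectors $\phi_k\in\mathcal E_{k,i}$. Each contributes $\mu_k(\phi_k)$.

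*Server.* The sum $S$ determines the coset of $\mathcal C=\{y:\sum_iR_iy_i=0\}$ containing $Y$. Hence $I(Y;G\mid S)\le\dim\mathcal C-H(Y\mid S,G)$. Apply (6).

A class $\psi$ contributes only if vectors $\phi_k$ as above exist for all $k$. They then satisfy the first condition in (7). Since $\mathcal C^\perp=\{(R_i^T\phi)_i:\phi\in\mathbb F_q^L\}$, we may choose the representative with $\phi_K=0$. Distinct nonzero classes give distinct nonzero matrices $\Phi$. Averaging over $N$ imposes the second condition in (7), and the remaining contribution is $\mu(\Phi)$. ∎

### B. The Keyless Scheme: Proof of Theorem 2

Let $\ell=L/B$, $m=n=0$, $Q=q^\ell$ and $\mathbb F=\mathbb F_Q$. Identify $\mathbb F_q^L$ with $\mathbb F^B$. The seed consists of independent uniform vectors $v_1,\dots,v_K\in\mathbb F^B$.

Call the seed *good* if every $B$ cyclically consecutive $v_k$ are linearly independent. This fails with probability at most $K/(Q-1)\le2K/Q$. A bad seed is replaced by a fixed good one, such as a Vandermonde system. Since $H(G)\le1$, bad seeds add at most $2K/Q$ to each quantity in (2).

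Define $r_i\in\mathbb F^B$ by
$$v_{i-B+1}^Tr_i=\dots=v_{i-1}^Tr_i=0,\qquad v_i^Tr_i=1.$$
Let $R_i$ represent the map $x\mapsto xr_i$. The matrix $(v_{k+a}^Tr_{k+b})_{0\le a,b<B}$ is triangular with unit diagonal. Thus $r_k,\dots,r_{k+B-1}$ is a basis, and (a) holds. Condition (b) is empty, and so are the keys.

Write each $\mathbb F_q$-linear functional on $\mathbb F^B$ as $w\mapsto\operatorname{Tr}(\phi^Tw)$ with $\phi\in\mathbb F^B$. In this notation, $R_i^T\phi=0$ becomes $r_i^T\phi=0$. Put
$$\theta=q^{(1-\alpha)L}Q^{1-B}=q^{-(\alpha-1/B)L}.$$
We may assume $K\theta\le1$, since otherwise the claimed $\varepsilon$ exceeds one.

**Proof of relay security.** The set $\mathcal E_{k,i}\cup\{0\}$ is a line in $\mathbb F^B$. Applying one invertible matrix to all the $v_k$ preserves the law of a good seed, and moves the line by that matrix. The line is therefore uniform. It contains a given $\phi\neq0$ with probability at most $Q^{1-B}$. By Lemmas 1(i) and 2, good seeds contribute at most $2B\theta/\ln q\le3K\theta$.

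**Proof of server security.** Users $k$ and $k+1$ share Relays $k+1,\dots,k+B-1$. The vectors $r_i$ of these relays span $v_k^\perp$. So for a good seed, every $\Phi\in\mathcal E$ satisfies
$$\phi_k-\phi_{k+1}\in\mathbb Fv_k\quad\text{for all }k.\tag{9}$$

Fix $\Phi\ne0$ with $\phi_K=0$, and let $J=\{k:\phi_k\ne\phi_{k+1}\}$. Then $|J|\ge2$. Since the $v_k$ are drawn independently, (9) has probability at most $Q^{(1-B)|J|}$.

The set $J$ cuts the ring into $|J|$ arcs. Each row of $\Phi$ is constant on these arcs and vanishes at $K$. Thus the rows of all matrices with a given $J$ lie in one space of dimension $|J|-1$. By Lemmas 1(ii) and 2, good seeds contribute at most
$$\frac2{\ln q}\sum_{|J|\ge2}\theta^{|J|}\le3\big(e^{K\theta}-1-K\theta\big)\le3K\theta .$$
This proves Theorem 2. ∎

### C. Scheme for $B\le K-1$

We now allow any $B$-regular association. Let $c_j$ be the minimum of $c(\mathcal P)$ over partitions with $j$ parts.

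**Lemma 3.** *(i) Let $\Phi$ have rank $j-1$ and $\phi_K=0$. Let $\rho_i$ be the dimension of the affine hull of $\{\phi_k:k\in\mathcal U_i\}$. Then $\sum_i\rho_i\ge c_j$.*

*(ii) Condition (5) implies $c(\mathcal P)\ge\min\{B(j-1),(B-1)j\}$ whenever $|\mathcal P|=j$. The cyclic association satisfies (5).*

*Proof.* (i) Choose $j-1$ independent columns. Let $F_a$ be the span of the first $a$ of them, with $F_0=\{0\}$. Group the users by the least $a$ for which $\phi_k\in F_a$. This gives $j$ nonempty parts. Columns taken from distinct parts are affinely independent. Hence $\mathcal U_i$ meets at most $\rho_i+1$ parts.

(ii) Suppose that some part has $\Gamma(\mathcal A)=[K]$. Each other part has at least $B$ neighbors, so $c(\mathcal P)\ge B(j-1)$. If no such part exists, (5) gives $c(\mathcal P)\ge\sum_{\mathcal A}(|\mathcal A|+B-1)-K=(B-1)j$.

In the cyclic case, $\Gamma(\mathcal A)$ is obtained by adding the set $\{0,1\}$ to $\mathcal A$ a total of $B-1$ times. Each addition enlarges any nonempty proper subset of $\mathbb Z_K$. ∎

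**Proposition 1.** *Let $2\le B\le K-1$, $z\ge\beta$ and $r\ge Bz$. Suppose that*
$$\tau_j-c_j/B\le\min\{(j-1)z,\ r\}\qquad(2\le j\le K).\tag{10}$$
*Then $(1,1/B,z,r)\in\mathcal R^*(\alpha)$.*

*Proof.* Fix $\eta>0$ and set
$$\ell=\lceil(1/B+\eta)L\rceil,\qquad m=\lceil(z+\eta)L\rceil,\qquad n=\lceil(r+(B+1)\eta)L\rceil .$$
The rates exceed the target by $O(\eta+1/L)$. The seed consists of independent uniform matrices $R_1,\dots,R_K,M,H_1,\dots,H_{K-1}$, and $H_K=-\sum_{k<K}H_k$.

Any $B$ of the $H_k$ are independent and uniform. So the matrices are inadmissible with probability at most $Kq^{L-B\ell}+Kq^{Bm-n}$, which tends to zero. In that event, the parties use fixed matrices $R_i$ satisfying (a). It remains to average Lemma 2 over the seed.

*Relay security.* A given $\phi\ne0$ lies in $\mathcal E_{k,i}$ with probability $q^{-(B-1)\ell-m}$. By Lemma 1(i), the expected sum over $\mathcal E_{k,i}$ is at most
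$$2q^{(1-\alpha)L-(B-1)\ell-m}\le2q^{-\eta L}.$$

*Server security.* Let $\Phi$ have rank $j-1\ge1$ and $\phi_K=0$. The first condition in (7) has probability $q^{-\ell\sum_i\rho_i}\le q^{-\ell c_j}$. The second condition is independent of the first. We have $M^T\Phi=0$ with probability $q^{-(j-1)m}$. Otherwise $\sum_{k<K}H_k^TM^T\phi_k$ is uniform in $\mathbb F_q^n$.

By Lemma 1(ii) and (10), the matrices with a given row space of dimension $j-1$ contribute an expected sum of at most
$$2q^{\tau_jL-\ell c_j}\big(q^{-(j-1)m}+q^{-n}\big)\le4q^{-\eta L}.$$
There are at most $q^{K^2}$ row spaces. Both quantities in (2) therefore tend to zero as $L\to\infty$, uniformly in the source and in $g$. ∎

To achieve (3), let $z$ and $r$ be the two key bounds there. By Lemma 3(ii),
$$\tau_j-c_j/B\le\big(\min\{j/B-1,\ j(1/B-\alpha)\}\big)^+ .$$
The right side is zero for $j\le B$ and equals $\gamma_j$ for $j>B$. Since $\gamma_j\le(j-1)z$ and $\gamma_j\le\gamma_K\le r$, condition (10) holds. Also $r\ge Bz$, because $r\ge B\beta$ and $r\ge\gamma_j\ge B\gamma_j/(j-1)$ for $j>B$.

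### D. Scheme for $B=K$

We use the following part of [1, Theorem 1]. For $B=K$, over every sufficiently large finite field, there is a perfectly secure scheme with rates $(1,\frac1{K-1},\frac1{K-1},1)$. We run it over a fixed extension of $\mathbb F_q$, at a padding cost of $O(1)$ symbols.

The seed is a uniform invertible $L\times L$ matrix $P$. Let $a=\lfloor(\min\{\alpha,1/K\}-\eta)^+L\rfloor$. User $k$ splits $PW_k$ into blocks $P_1W_k,\dots,P_KW_k$ of length $a$ and a remainder. Block $i$ goes unmasked to Relay $i$, which forwards the sum of its blocks. The remainders are aggregated by the scheme of [1]. As $L\to\infty$ and $\eta\to0$, we have $(L-Ka)/L\to K\beta$, and the rates tend to those in (4).

The law of the server's view depends only on $(S,P)$. Relay $i$ sees the blocks $P_iW_k$ and messages independent of $(W,P)$. If $a=0$, it learns nothing. Otherwise $a\le(\alpha-\eta)L$, and a given $\phi\ne0$ lies in the row space of $P_i$ with probability at most $q^{a-L}$. The chain rule as in (8), together with (6) and Lemma 1(i), gives
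$$I(X^i;G\mid P)\le3Kq^{a-\alpha L}\to0 .$$

## VI. Converse: Lower Bounds on Communication and Key Rates

Consider a sequence of $(\alpha,\varepsilon)$-secure schemes with $L\to\infty$ and $\varepsilon\to0$. We evaluate them on *uniform* inputs. All entropies in this section and the next are conditioned on $\Omega$, and $a\lesssim b$ means $a\le b+o(L)$.

Let $t=\lceil\alpha L\rceil$. Given $t$-dimensional subspaces $\mathcal V_1,\dots,\mathcal V_K$ of $\mathbb F_q^L$, let $U=(W_k+\mathcal V_k)_k$ be the tuple of cosets containing the inputs.

**Lemma 4.** *For every choice of these subspaces, $I(X^i;U)\lesssim0$ and $I(Y;U\mid S)\lesssim0$.*

The proof is in Appendix B. It uses (2) only for independent inputs.

For a partition $\mathcal P$ with $j$ parts, let $S_{\mathcal P}=(\sum_{k\in\mathcal A}W_k)_{\mathcal A\in\mathcal P}$. Choose one $t$-dimensional subspace per part, so that together they span dimension $\min\{L,jt\}$. Give every user the subspace of its part. We call this choice *adapted to $\mathcal P$*. Given $U$, the $j$ partial sums are independent and uniform on cosets of these subspaces. Hence
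$$H(S_{\mathcal P}\mid S,U)=jt-\min\{L,jt\}=(jt-L)^+.\tag{11}$$

### A. Cut-Set Bounds

These bounds follow [1], except that we keep the term $p_k=H(X_k\mid W,Z_{-k})$. They hold for any $B$-regular association.

Given $(W_{-k},Z_{-k})$, either $X_k$ or $Y$ determines $W_k$. Therefore
$$H(X_k\mid W_{-k},Z_{-k})=L+p_k,\qquad H(Y\mid W_{-k},Z_{-k})\ge L.\tag{12}$$
In particular $R_X\ge1$. The chain rule also gives
$$\sum_iH(X^i)\ge\sum_i\sum_{k\in\mathcal U_i}H(X_{k,i}\mid W_{-k},Z_{-k})\ge KL+\sum_kp_k.\tag{13}$$

Put $h_i=H(Y_i\mid Y_1,\dots,Y_{i-1})$. The messages $Y_i$ with $i\notin\mathcal B_k$ are functions of $(W_{-k},Z_{-k})$. So (12) gives
$$L\le H(Y_{\mathcal B_k}\mid Y_{[K]\setminus\mathcal B_k})\le\sum_{i\in\mathcal B_k}h_i .$$
Summing over $k$, we obtain
$$H(Y)=\sum_ih_i\ge KL/B,\tag{14}$$
and hence $R_Y\ge1/B$.

### B. Key Bounds from Relay Security

By Lemma 4,
$$H(X_{k,i})\lesssim H(X_{k,i}\mid U)\le t+L_Z,\qquad H(X^i)\lesssim H(X^i\mid U)\le Bt+L_{Z_\Sigma}.$$
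By (12), some $X_{k,i}$ has entropy at least $L/B$. By (13), some $X^i$ has entropy at least $L$. Thus $R_Z\ge\beta$ and $R_{Z_\Sigma}\ge B\beta$.

### C. Key Bounds from Server Security

Let the association be cyclic, and let $B<j\le K$. A set $\mathcal I$ of $j-B$ consecutive relays serves exactly $j-1$ users. Let $\mathcal P$ consist of these users as singletons, together with one part containing all the others. Choose subspaces adapted to $\mathcal P$.

Some user is not served by $\mathcal I$, so $Y_{\mathcal I}$ is independent of $S$. Also, $Y_{\mathcal I}$ is a function of $S_{\mathcal P}$ and $j-1$ individual keys. Lemma 4 and (11) give
$$\sum_{i\in\mathcal I}h_i\le H(Y_{\mathcal I})=H(Y_{\mathcal I}\mid S)\lesssim H(Y_{\mathcal I}\mid S,U)\le(jt-L)^++\min\{(j-1)L_Z,L_{Z_\Sigma}\}.$$
Average over the $K$ rotations of $\mathcal I$ and use (14). This yields
$$\min\{(j-1)R_Z,R_{Z_\Sigma}\}\ge\frac{j-B}B-(j\alpha-1)^+ .$$
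For $\alpha\le1/B$, the right side equals $\gamma_j$. For $\alpha>1/B$, we have $\gamma_j=0$. This completes the proof of (3).

### D. The Case $B=K$

Only the bounds on $R_Y$ and $R_Z$ for $\alpha<1/K$ remain. Take all $\mathcal V_k$ equal, so that $H(S\mid U)=t$. Relay security gives
$$H(Y_i)\lesssim H(Y_i\mid U)\le H(S\mid U)+H(Y\mid S)\le t+\sum_{i'}H(Y_{i'})-L.$$
Averaging over $i$ gives $(K-1)R_Y\ge1-\alpha$, which is the bound in (4).

Next, given $(W,Z_{-i})$, the only undetermined part of $X^i$ is the message of User $i$. Hence
$$H(X^i)\lesssim H(X^i\mid U)\le H(W\mid U)+H(Z_{-i})+p_i\le Kt+(K-1)L_Z+p_i.$$
Sum over $i$ and compare with (13). The terms $p_i$ cancel, leaving $(K-1)R_Z\ge1-K\alpha=K\beta$. This proves Theorem 1. ∎

## VII. Discussion: Which Associations Need No Keys?

We prove Theorem 3. By the definition of $\tau_j$, the condition $\alpha\ge\alpha^*$ is equivalent to
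$$\tau_{|\mathcal P|}\le c(\mathcal P)/B\quad\text{for all partitions }\mathcal P.\tag{15}$$
The partition into singletons has $c(\mathcal P)=K(B-1)<B(K-1)$. It shows that $\alpha^*\ge1/B$.

*Sufficiency.* If $\alpha\ge\alpha^*$, then $\beta=0$, and Proposition 1 applies with $z=r=0$.

*Necessity.* Suppose that $H(Z_\Sigma)\lesssim0$ and $H(Y_i)\lesssim L/B$ for every $i$. Fix $\mathcal P$ with $j$ parts. By (14),
$$H(W\mid Y)=KL-H(Y)+H(Y\mid W)\lesssim KL-KL/B.$$
For each part $\mathcal A$, the variables $(Y_{\Gamma(\mathcal A)},W_{\mathcal A^c},Z_\Sigma)$ determine $Y$, and hence also $S_{\mathcal P}$. The chain rule gives
$$H(W\mid Y,S_{\mathcal P})\ge\sum_{\mathcal A}H(W_{\mathcal A}\mid Y_{\Gamma(\mathcal A)},W_{\mathcal A^c},Z_\Sigma)\gtrsim KL-\sum_{\mathcal A}|\Gamma(\mathcal A)|\frac LB.$$
Subtracting, we find $H(S_{\mathcal P}\mid Y)\lesssim c(\mathcal P)L/B$. With subspaces adapted to $\mathcal P$, Lemma 4 and (11) now give
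$$(j-1)L-c(\mathcal P)\frac LB\lesssim I(S_{\mathcal P};Y\mid S)\le I(U;Y\mid S)+H(S_{\mathcal P}\mid S,U)\lesssim(jt-L)^+.$$
Since $j-1-(j\alpha-1)^+=\tau_j$, this is (15).

*The case of equality.* If (5) holds, Lemma 3(ii) gives $c(\mathcal P)\ge(B-1)|\mathcal P|$ for every partition in the definition of $\alpha^*$. So $\alpha^*=1/B$.

If a set $\mathcal A$ violates (5), partition the users into $\mathcal A$ and singletons. This partition has $j=K-|\mathcal A|+1$ parts, and
$$c(\mathcal P)=|\Gamma(\mathcal A)|+B(j-1)-K<\min\{B(j-1),(B-1)j\}.$$
Hence $\alpha^*>1/B$. ∎

## VIII. Conclusion

Under entropic security with a public seed, cyclic HSA needs no secret keys once each input has conditional min-entropy rate above $1/B$. We determined the optimal rates on both sides of this threshold. We also showed that no regular association with $2\le B<K$ has a lower threshold at optimal communication. The effect of collusion between the server and relays remains open, as does the shortest possible seed.

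## Appendix A: Proof of Lemma 1

(i) By Parseval's identity,
$$\sum_\phi\mu_k(\phi)=q^L\,\mathbb E\sum_w\Pr[W_k=w\mid W_{-k},G]^2\le q^L\sum_{w_{-k},\,b}\max_w\Pr[W_k=w,W_{-k}=w_{-k},G=b].$$
Each maximum is at most $q^{-\alpha L}\Pr[W_{-k}=w_{-k}]$, and $b$ takes two values.

(ii) Choose a basis $t_1,\dots,t_{j-1}$ of $T$. Let $V=(\sum_kt_{a,k}W_k)_{a<j}$. The matrices with rows in $T$ correspond bijectively to the characters of $V$. The sum in question is therefore
$$q^{(j-1)L}\,\mathbb E\sum_v\Pr[V=v\mid S,G]^2.$$
The expectation is at most one. As in (i), it is also at most $2q^L\max_{v,s}\Pr[V=v,S=s]$.

The vectors $t_1,\dots,t_{j-1},(1,\dots,1)$ are independent, because the $t_a$ vanish at $K$. They remain independent on some set $J$ of $j$ coordinates. Given $W_{J^c}$, the pair $(V,S)$ then determines $W_J$.

By averaging, the bound that defines an $\alpha$-source holds conditionally on any subset of the other inputs. Each value of $W_J$ thus has probability at most $q^{-j\alpha L}$ given $W_{J^c}$. Hence $\Pr[V=v,S=s]\le q^{-j\alpha L}$, and the sum is at most $\min\{q^{(j-1)L},2q^{j(1-\alpha)L}\}$. ∎

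## Appendix B: Proof of Lemma 4

Here the conditioning on $\Omega$ is written explicitly. For a relay, let $(V,D)=(X^i,\Omega)$ and let $\bar U$ be constant. For the server, let $(V,D)=(Y,(S,\Omega))$ and $\bar U=S+\sum_k\mathcal V_k$. In both cases, $\bar U$ is a function of $U$ and also a function of $D$. The law of $D$ given $U$ depends only on $\bar U$. Consequently $H(U\mid D)=H(U\mid\bar U)$.

Let $P_u$ be the law of $(V,D)$ given $U=u$. Take $u,u'$ with the same value of $\bar U$. Consider the source whose inputs are independent, with $W_k$ uniform on $u_k\cup u'_k$. It is an $\alpha$-source. Under it, the events $U=u$ and $U=u'$ each have probability at least $2^{-K}$, and the corresponding laws of $(V,D)$ are $P_u$ and $P_{u'}$.

Let $P^\circ$ combine the common $D$-marginal of $P_u$ and $P_{u'}$ with this source's law of $V$ given $D$. Apply (2) to $G=\mathbf 1\{U=u\}$. It shows that the relative entropy of $P_u$ with respect to $P^\circ$ is at most $2^K\varepsilon$. The same holds for $P_{u'}$. By Pinsker's inequality, $P_u$ and $P_{u'}$ are within total variation distance
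$$\delta=\sqrt{2^{K+1}\varepsilon\ln q}.$$

Return to uniform inputs, and let $U'$ be a fresh sample of $U$ given $\bar U$. Given $U'=u$, the law of $(V,D)$ is a mixture of the laws $P_{u'}$ with the same $\bar U$. So the laws of $(U,V,D)$ and $(U',V,D)$ are within distance $\delta$. They have the same $(V,D)$-marginal, and can thus be coupled with a common $(V,D)$ and $\Pr[U\ne U']\le\delta$. Fano's inequality gives
$$H(U\mid D)=H(U\mid\bar U)=H(U'\mid V,D)\le H(U\mid V,D)+\delta KL+1.$$
Therefore $I(U;V\mid D)\le\delta KL+1=o(L)$. ∎
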